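\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{The Optimal Dimension-Independent Rate of Poly-Sine-Gaussian Networks for Generalized Bandlimited Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many neurons are needed to approximate a generalized bandlimited function in $L^2(\mu)$, uniformly over the dimension and the measure $\mu$. Liang, Lyu, Wang and Yang reached accuracy $\epsilon$ with poly-sine-Gaussian networks of width $\OO(\epsilon^{-2}\log\frac1\epsilon)$ and growing depth. We show that five hidden layers and $\OO(\epsilon^{-2/3})$ neurons suffice when the Bernstein parameter $s$ of the kernel exceeds the golden ratio. This order is optimal among networks of every depth and with any activation functions. The threshold is also exact: the best exponent of $1/\epsilon$ equals $2/3$ if and only if $s\ge(1+\sqrt5)/2$. For smaller $s$ it lies strictly between $2/3$ and $1$, and it tends to $1$ as $s\to1$. The idea is to compress the input into a few bits from which the function value can be estimated. We also show that $\OO(\log\log\frac1\epsilon)$ parameters approximate analytic functions uniformly on an interval. As in the theorems being improved, the weights are unrestricted real numbers.
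\end{abstract}

\section{Introduction}

Neural networks (NNs) are often applied to functions of many variables, so error bounds that do not deteriorate with the dimension are of particular interest. Liang et al.\ \cite{LLWY} introduced reproducing activation functions, whose main example is the poly-sine-Gaussian network built from $\mathcal A=\{x,x^2,\sin x,e^{-x^2}\}$. Their approximation theory culminates in a theorem on generalized bandlimited functions
\begin{equation}\label{eq:f}
f(x)=\int_{[-M,M]^d}F(w)K(w\cdot x)\,dw,\qquad x\in B=[0,1]^d,
\end{equation}
with an analytic kernel $K$. By \cite[Thm.~5]{LLWY}, width $\OO(\epsilon^{-2}\log\frac1\epsilon)$ and depth $\OO(\log\frac1\epsilon\log\log\frac1\epsilon)$ give error $\epsilon$ in $L^2(\mu)$, for every $d$ and $\mu$. The factor $\epsilon^{-2}$ is the cost of sampling the frequencies $w$.

We take a different route. The first layers of our network compute a short binary description of $x$, and the last two neurons look up an estimate of $f(x)$. The description is accurate in the few directions in which $f$ varies most. In the other directions it is coarse but unbiased. This turns the Monte Carlo rate $W^{-1/2}$ in the number $W$ of neurons into the rate $W^{-3/2}$.

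\textbf{Contribution.} We prove the following.

1. In the setting of \cite[Thm.~5]{LLWY}, five hidden layers achieve a dimension-independent rate $W^{-\beta}$ with $\beta>1$ for every Bernstein parameter $s>1$. For $s>(1+\sqrt5)/2$ the rate is $W^{-3/2}$, with no logarithmic factor.

2. No architecture and no choice of activation functions improves on $W^{-3/2}$. The exponent $3/2$ is unattainable for $s<(1+\sqrt5)/2$.

3. For analytic functions on an interval, the exponential rate of \cite[Thm.~4]{LLWY} can be replaced by a doubly exponential one.

\section{Related Works}

\textbf{Dimension-independent approximation.} Maurey's sampling argument gives the rate $W^{-1/2}$ for shallow NNs \cite{Barron}. Refinements such as \cite{Makovoz,SX} gain an exponent of order $1/d$ at fixed smoothness, and the gain vanishes as $d\to\infty$. Montanelli, Yang and Du \cite{MYD} introduced the class \eqref{eq:f} and approximated it with $\OO(\epsilon^{-2}\log^2\frac1\epsilon)$ ReLU neurons. Ben-Shaul, Galanti and Dekel \cite{BGD} obtained $\OO(\epsilon^{-2}\log\frac1\epsilon)$ multiplicative neurons for $s>2$. This is the smallest published dimension-independent count stated for this class that we know of. Our sharp result covers their whole range of $s$.

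\textbf{Super-expressive networks.} With suitable activations, NNs whose size depends only on $d$ approximate all continuous functions \cite{Yar,ZSY}. Cheng, Wang and Wang \cite{CWW} showed that the minimum is $d+1$ neurons for $d\ge2$. These counts grow with $d$, whereas ours do not. From \cite{Yar,ZSY} we take the idea of storing a table in an irrational winding of a torus. Our lower bound, like that of \cite{CWW}, uses the kernel of the first weight matrix.

\textbf{Sketching and quantization.} Treating leading spectral directions accurately and the rest randomly is the principle of Hutch++ \cite{Hutch}. The exponent $2/3$ also occurs, up to logarithms, in the spectral protocol of Gopalan et al.\ \cite{GMRSW} for estimating bilinear expectations with little communication. We borrow random rotation followed by stochastic rounding from \cite{SYKM}, and the estimation of Taylor terms by products of independent unbiased estimators from \cite{CSS,DG}.

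\textbf{Analytic functions.} Exponential rates for smooth activations go back to Mhaskar \cite{Mhaskar}. Huang and Zhang \cite{HZ} study doubly exponential convergence by composition, but their error for general analytic functions is $\OO(e^{-cL^{1/d}})$ at size $\OO(L)$. Our construction adapts the evaluation of polynomials by integer division, due to Mansour, Schieber and Tiwari and to Bshouty (see \cite[Sec.~2.1]{LZ}). It also uses rounding by an iterated sine map, as in \cite{GCB}, and shifted grids, as in \cite{Yar}.

\section{Approximation by Poly-Sine-Gaussian Networks}

\subsection{Framework}

A \emph{poly-sine-Gaussian network} is a fully connected feed-forward NN with an affine output, in which each hidden neuron applies one function from $\mathcal A$. Its depth is the number of hidden layers. The letters $C,c$ denote positive constants that depend only on their subscripts and may change from line to line.

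For $s>1$, let $E_s\subset\mathbb C$ be the open region inside the ellipse with foci $\pm1$ and semi-minor axis $b_s=(s-s^{-1})/2$. Put
\[
s_*=\frac{1+\sqrt5}{2},\qquad\text{so that}\qquad b_{s_*}=\frac12 .
\]

\begin{definition}
For $s>1$ and $C_K\ge1$, the class $\FF_d(s,C_K)$ consists of the real-valued functions \eqref{eq:f} in which $M\ge1$, $F\in L^2([-M,M]^d;\mathbb C)$ satisfies $\int|F|\le1$, and $K$ is holomorphic on $dM\cdot E_s$, with $|K|\le C_K$ there and $|K|\le1$ on $[-dM,dM]$.
\end{definition}

These are the hypotheses of \cite[Thm.~5]{LLWY}. The ellipse surrounds the range $[-dM,dM]$ of $w\cdot x$, as the proof there requires. We have normalized $C_F=\int|F|$, and we take $\mu$ to be a Borel probability measure on $B$. For general $C_F$ and finite $\mu$, replace $\epsilon$ by $\epsilon/(C_F\sqrt{\mu(B)})$. The theorems are proved in the Appendix.

\subsection{Generalized Bandlimited Functions}

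\begin{theorem}[Dimension-Independent Approximation]\label{thm:upper}
Let $f\in\FF_d(s,C_K)$, let $\mu$ be a probability measure on $B$, and let $0<\epsilon<1$. There is a poly-sine-Gaussian network $\phi$ with five hidden layers, of widths $W,W,W,1,1$, such that $\|\phi-f\|_{L^2(\mu)}\le\epsilon$. The width can be chosen as follows.
\begin{enumerate}[label=(\roman*)]
\item If $s>s_*$, then $W\le C_s(C_K/\epsilon)^{2/3}$.
\item If $s\le s_*$ and $0<\beta<1+\frac{\log s}{2\log s_*}$, then $W\le C_{s,\beta}(C_K/\epsilon)^{1/\beta}$.
\item For every $s>1$, with $\Lambda=1+\log C_K$,
\[
W\le C_s\min\Big\{\frac{\Lambda^4}{\epsilon},\ d\log\frac{2\Lambda}{\epsilon},\ \frac1{\epsilon^{2}}\log\frac{2\Lambda}{\epsilon}\Big\}.
\]
\end{enumerate}
\end{theorem}

The network uses only sine and Gaussian neurons and has at most $(d+5)W+2$ nonzero parameters. Part (iii) is meant for kernels with a very large $C_K$, such as $K(t)=e^{it}$ when $dM$ is large. For fixed $s$, its last term never exceeds the order of the width in \cite[Thm.~5]{LLWY}. Table~\ref{tab:rates} compares the bounds.

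\begin{table}[ht]
\centering
\caption{Dimension-independent bounds for fixed $s$ and $C_K$, with $\ell=\log\frac1\epsilon$.}\label{tab:rates}
\begin{tabular}{lccc}
\toprule
Result & Range of $s$ & Neurons & Depth\\
\midrule
ReLU \cite{MYD} & $s>1$ & $\OO(\epsilon^{-2}\ell^2)$ & $\OO(\ell^2)$\\
Poly-sine-Gaussian \cite{LLWY} & $s>1$ & $\OO(\epsilon^{-2}\ell^2\log\ell)$ & $\OO(\ell\log\ell)$\\
Multiplicative \cite{BGD} & $s>2$ & $\OO(\epsilon^{-2}\ell)$ & $\OO(\ell)$\\
Thm.~\ref{thm:upper}(ii) & $1<s\le s_*$ & $\OO(\epsilon^{-1+c_s})$ & $5$\\
Thms.~\ref{thm:upper}(i) and \ref{thm:lower}(i) & $s>s_*$ & $\Theta(\epsilon^{-2/3})$ & $5$\\
\bottomrule
\end{tabular}
\end{table}

We turn to lower bounds. An NN with $k$ neurons in its first hidden layer, of any depth and with any Borel activations, has the form $G(Ax)$ with $A\in\R^{k\times d}$ and $G$ Borel. So does an NN with $k-1$ hidden neurons and arbitrary skip connections. Define
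\[
R_k(s)=\sup_{d}\ \sup_{f\in\FF_d(s,1)}\ \sup_\mu\ \inf_{A\in\R^{k\times d},\ G}\ \|f-G(A\,\cdot)\|_{L^2(\mu)} .
\]

\begin{theorem}[Lower Bounds for All Networks]\label{thm:lower}
Let $s>1$. The following hold for all $k\ge1$.
\begin{enumerate}[label=(\roman*)]
\item $R_k(s)\ge c_sk^{-3/2}$.
\item If $s<s_*$, then $R_k(s)\ge c_sk^{-\beta}$ for some $\beta<3/2$ depending only on $s$.
\item If $\beta>1+\frac{\pi b_s}{2\log2}$, then $R_k(s)\ge c_{s,\beta}k^{-\beta}$.
\end{enumerate}
\end{theorem}

The two theorems together give the following.

\begin{corollary}[Optimal Rate and Threshold]\label{cor}
Fix $s>1$ and $C_K\ge1$. Let $\Delta_W$ be the supremum, over $d$, $f\in\FF_d(s,C_K)$ and $\mu$, of the $L^2(\mu)$ distance from $f$ to the poly-sine-Gaussian networks with at most $W$ neurons. If $s>s_*$, then $\Delta_W=\Theta(W^{-3/2})$. The exponent $\beta(s)=\sup\{\beta:\Delta_W=\OO(W^{-\beta})\}$ equals $3/2$ if and only if $s\ge s_*$. For $s<s_*$,
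\[
1+\frac{\log s}{2\log s_*}\le\beta(s)\le1+\frac{\pi b_s}{2\log 2}.
\]
In particular, $\beta(s)-1=\Theta(s-1)$ as $s\to1$.
\end{corollary}

\subsection{Analytic Functions}

For an analytic function on an interval, \cite[Thm.~4]{LLWY} gives width $\OO(\log\frac1\epsilon)$ and depth $\OO(\log\frac1\epsilon\log\log\frac1\epsilon)$. That construction uses only $x$ and $x^2$. Sine neurons make the network exponentially smaller.

\begin{theorem}[Doubly Exponential Approximation Rate]\label{thm:analytic}
Let $f$ be holomorphic on $E_s$, bounded by $1$ there, and real on $[-1,1]$. For $0<\epsilon<1$, there is a poly-sine-Gaussian network $\phi$ of width at most $C$ and depth at most $C_s\log\log(16/\epsilon)$ such that $\|\phi-f\|_{L^\infty([-1,1])}\le\epsilon$.
\end{theorem}

Other intervals and other bounds on $f$ follow by scaling.

\section{Conclusion}

Poly-sine-Gaussian networks of depth five approximate generalized bandlimited functions at the dimension-independent rate $W^{-3/2}$ when $s>s_*$, and no other network does better. Our upper bounds count neurons and real parameters. The weights are very large and must be specified very precisely, so the theorems make no claim about bit complexity or training. We have not determined the exact value of $\beta(s)$ for $1<s<s_*$, and we do not claim that Thm.~\ref{thm:analytic} is optimal.

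\appendix
\section{Preliminaries}

\subsection{Normalization and Chebyshev Series}

Let $f\in\FF_d(s,C_K)$ be nonzero and put $\kappa(t)=K(dMt)$. Draw $Mw$ from the density proportional to $|F|$, and let $\zeta=\|F\|_{L^1}F(Mw)/|F(Mw)|$. Then $w\in[-1,1]^d$, $|\zeta|\le1$, and $f=f_\kappa$, where
\begin{equation}\label{eq:fk}
f_\kappa(x)=\re\E\big[\zeta\,\kappa(w\cdot x/d)\big].
\end{equation}
In particular, $|f|\le1$. We fix the law of $(w,\zeta)$ and use \eqref{eq:fk} for other kernels as well.

If $\kappa$ is holomorphic and bounded by $C_K$ on $E_s$, then $\kappa=\sum_ja_jT_j$ on $[-1,1]$, where $T_j$ are the Chebyshev polynomials and $|a_j|\le2C_Ks^{-j}$ \cite[Thm.~8.1]{Tref}. We have $|T_j|\le\rho^j$ on $E_\rho$. Markov's inequality states that $\|P'\|_\infty\le n^2\|P\|_\infty$ on $[-1,1]$ for polynomials of degree $n$. Hence $\kappa_n=\sum_{j\le n}a_jT_j$ satisfies, for $\rho>s$,
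\begin{equation}\label{eq:cheb}
\sup_{E_\rho}|\kappa_n|\le C_{s,\rho}C_K(\rho/s)^n,\qquad
\|\kappa-\kappa_n\|_{C^2[-1,1]}\le C_sC_K(n+1)^4s^{-n}.
\end{equation}

\subsection{Sine Bits and Estimators}

Let $X$ be a bounded subset of a Euclidean space. A \emph{sine bit} is a function $x\mapsto1[\sin\ell(x)<0]$ with $\ell$ affine. On $X$, a half-space indicator $1[\ell(x)<0]$ is a sine bit, since we may multiply $\ell$ by a small positive number.

An \emph{$N$-bit estimator} is a random function $\hat g(x)=\Psi(b_1(x),\dots,b_n(x))$, where $n\le N$, the $b_i$ are sine bits, and $\Psi$ is any scalar- or vector-valued table on $\{0,1\}^n$. The affine maps and the table are drawn from a joint law that does not depend on $x$. For real $N\ge0$, set
\[
\err_N(g)=\inf_{\hat g}\ \sup_{x\in X}\ \E|\hat g(x)-g(x)|.
\]
Concatenating bits shows that $\err_{N+N'}(g+h)\le\err_N(g)+\err_{N'}(h)$. More generally, any function of several estimators is an estimator, and their numbers of bits add. Composing an estimator with an affine map of the input does not change its number of bits.

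\section{Proofs of the Theorems}

\subsection{Proof of Theorem~\ref{thm:upper}}

We need six lemmas. The first converts estimators into networks.

\begin{lemma}\label{lem:net}
Let $f:B\to[-1,1]$ be continuous and let $\err_N(f)<\epsilon/4$ for an integer $N\ge1$. For every $\mu$ there is a network $\phi$ as in Thm.~\ref{thm:upper}, with $W=5N$, such that $\|\phi-f\|_{L^2(\mu)}\le\epsilon$.
\end{lemma}

\begin{proof}
Put $\eta=\epsilon/4$ and take an estimator with mean error at most $\eta$ at every point. Let $\tilde f$ be the median of five independent copies, clipped to $[-1,1]$. If $|\tilde f(x)-f(x)|>t$, then at least three copies err by more than $t$. This has probability at most $10(\eta/t)^3$. Thus
\[
\E|\tilde f(x)-f(x)|^2\le4\eta^2+\int_{2\eta}^\infty20\eta^3t^{-2}\,dt=14\eta^2 .
\]
By Fubini's theorem, some realization $\Psi(b_1,\dots,b_W)$, with $b_i=1[\sin\ell_i<0]$ and $|\Psi|\le1$, is within $\sqrt{14}\,\eta$ of $f$ in $L^2(\mu)$.

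Identify a bit string with the integer $j=\sum_i2^{i-1}b_i$. The numbers $e^{-j^2}$, $0\le j<2^W$, are linearly independent over $\mathbb Q$, because $e$ is transcendental. By Kronecker's theorem, the line $\omega\mapsto(\omega e^{-j^2})_j$ is dense modulo $2\pi$. Choose $\omega$ with $|\sin(\omega e^{-j^2})-\Psi(j)|\le\eta/10$ for all $j$.

Two consecutive Gaussian neurons compute
\[
H_\lambda(u)=\exp\Big(-\big(e^{\lambda^2+\lambda}e^{-\lambda^2(u-1)^2}\big)^2\Big)=\exp\big(-e^{2\lambda+2\lambda^2u(2-u)}\big).
\]
As $\lambda\to\infty$, $H_\lambda(u)\to1[u<0]$ for every $u\in[-1,1]$, including $u=0$. The function
\[
\phi_\lambda(x)=\sin\Big(\omega\exp\Big(-\Big(\sum_{i=1}^W2^{i-1}H_\lambda(\sin\ell_i(x))\Big)^2\Big)\Big)
\]
is a network of the required shape. By dominated convergence, $\lim_{\lambda\to\infty}\|\phi_\lambda-f\|_{L^2(\mu)}\le(\sqrt{14}+0.1)\eta<\epsilon$.
\end{proof}

The next two lemmas construct unbiased estimators of the input.

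\begin{lemma}\label{lem:scalar}
For each integer $j\ge0$ and each bounded interval, there is a $(2j+5)$-bit estimator $\hat t$ with $\E\hat t=t$ and $\E(\hat t-t)^2\le4^{-j}(1+|t|)^4$ for all $t$ in the interval.
\end{lemma}

\begin{proof}
Let $R=2^j$ and $L=R^2$. Let $U$ be uniform on $[0,1)$ and put $n=\lfloor Rt+U\rfloor$. Then $\E n=Rt$, $\operatorname{Var}n\le1/4$, and $|n|\le R(1+|t|)$. Independently, draw an integer $J>L$ with $\Pr(J=i)=L/(i(i-1))$. Define
\[
\hat n=\max\{-L,\min\{n,L\}\}+\frac{J(J-1)}{L}\big(1[n\ge J]-1[n\le-J]\big),\qquad\hat t=\hat n/R .
\]
Then $\E[\hat n\mid U]=n$. The conditional variance vanishes if $|n|\le L$. Otherwise it is at most
\[
\sum_{L<i\le|n|}\frac{i(i-1)}L\le\frac{|n|^3}{3L}\le\frac{|n|^4}{3L^2}\le\frac{(1+|t|)^4}3 .
\]
This gives the stated mean and variance.

For fixed $t$, almost surely $Rt+U\notin\mathbb Z$. In that case the bits $1[\sin(\pi2^{-i}(Rt+U))<0]$, $0\le i\le2j$, are the binary digits of $n$ modulo $2L$. Four half-line bits decide whether $n\ge L$, $n<-L$, $n\ge J$ and $n\le-J$. Together these bits determine $\hat n$.
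\end{proof}

\begin{lemma}\label{lem:vector}
Let $k\ge1$ be an integer and $e_1,\dots,e_m$ an orthonormal basis of $\R^m$. Define $D$ by $De_i=\min\{1,i/k\}e_i$. There is a $C_0k$-bit estimator $\hat z$ on the unit ball of $\R^m$, with $C_0$ an absolute constant, such that $\xi=\hat z-z$ satisfies
\[
\E\xi=0,\qquad\E\,\xi\xi^T\preceq k^{-1}D^2\qquad\text{for all }\|z\|\le1 .
\]
\end{lemma}

\begin{proof}
Let $2^h\le k<2^{h+1}$. We may assume $m\ge2^{h+1}$, by adding coordinates and discarding them at the end. Split $\R^m$ into the blocks $V_l=\operatorname{span}\{e_i:2^l\le i<2^{l+1}\}$, $0\le l\le h$, and the orthogonal complement $V_\infty$ of their sum. Let $P_l$ and $P_\infty$ be the orthogonal projections. We estimate the projections of $z$ independently.

In $V_l$, put $n=2^l$ and draw a Haar-distributed orthonormal basis $a_1,\dots,a_n$. We use the standard bound $\E(\sqrt n\,a_i\cdot v)^{2q}\le(2q-1)!!\,\|P_lv\|^{2q}$. Given the basis, apply Lem.~\ref{lem:scalar} with $j=2(h-l)$ independently to each $t_i=\sqrt n\,a_i\cdot z$. The vector $n^{-1/2}\sum_i\hat t_ia_i$ is an unbiased estimator of $P_lz$. By conditional independence and the Cauchy--Schwarz inequality, its error $\xi_l$ satisfies
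\[
\E(\xi_l\cdot v)^2\le\frac{4^{-j}}n\sum_{i=1}^n\E\big[(1+|t_i|)^4(a_i\cdot v)^2\big]\le C\frac{4^{-j}}n\|P_lv\|^2=C\,2^{-h}8^{l-h}\|P_lv\|^2 .
\]
The eigenvalues of $D$ on $V_l$ are at least $2^{l-h-1}$, so this is at most $Ck^{-1}\|DP_lv\|^2$.

In $V_\infty$, draw a standard Gaussian vector $a$ and apply Lem.~\ref{lem:scalar} with $j=0$ to $t=a\cdot z$. Then $\E[\hat ta]=P_\infty z$ and
\[
\E(\hat t\,a\cdot v)^2\le\E\big[(t^2+(1+|t|)^4)(a\cdot v)^2\big]\le C\|P_\infty v\|^2=C\|DP_\infty v\|^2 .
\]
Average $k$ independent copies of $\hat ta$.

The sum of the block estimators is unbiased and has covariance at most $Ck^{-1}D^2$. It uses
\[
\sum_{l=0}^h2^l\big(4(h-l)+5\big)+5k\le23k
\]
bits. Averaging $\lceil C\rceil$ independent copies removes the constant from the covariance.
\end{proof}

We now estimate functions, beginning with homogeneous polynomials. The exponent $3/2$ arises here.

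\begin{lemma}\label{lem:poly}
Let $(u,\gamma)$ be a random pair with $u\in\R^m$, $\|u\|\le1$ and $\gamma\in[-1,1]$. For an integer $r\ge1$, let $g(z)=\E[\gamma(u\cdot z)^r]$ on the unit ball. Then $\err_N(g)\le Cr^3N^{-3/2}$ for every real $N>0$. If $N<C_0r^2$, the zero estimator attains this bound.
\end{lemma}

\begin{proof}
The last statement follows from $|g|\le1$. Assume $N\ge C_0r^2$ and put $k=\lfloor N/(C_0r)\rfloor\ge r$.

Let $T=\E[\gamma u^{\otimes r}]$, so that $g(z)=T[z,\dots,z]$. View $T$ as the $m\times m^{r-1}$ matrix $A=\E[\gamma\,u\,(u^{\otimes(r-1)})^T]$. Its nuclear norm is at most $1$, so its decreasing singular values satisfy $\sum_i\sigma_i\le1$ and $\sigma_i\le1/i$. Apply Lem.~\ref{lem:vector} to a basis of left singular vectors of $A$, in this order. The singular values of $DA$ are $\min\{1,i/k\}\sigma_i\le\min\{1/k,\sigma_i\}$. Therefore
\begin{equation}\label{eq:DA}
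\|DA\|_{\rm op}\le1/k,\qquad\|DA\|_F^2\le1/k .
\end{equation}

Take independent copies $\hat z_i=z+\xi_i$, $1\le i\le r$, and put $\hat g=T[\hat z_1,\dots,\hat z_r]$. This uses at most $N$ bits. Multilinearity gives $\hat g-g=\sum_{S\ne\emptyset}Y_S$, where $Y_S$ has $\xi_i$ in the slots $i\in S$ and $z$ in the others. The $Y_S$ are pairwise orthogonal, since the $\xi_i$ are independent and centered. As $T$ is symmetric, $\E Y_S^2$ depends only on $j=|S|$.

For $j=1$, \eqref{eq:DA} gives
\[
\E Y_S^2\le k^{-1}\|DAz^{\otimes(r-1)}\|^2\le k^{-3}.
\]
For $j\ge2$, the second moment matrix of $\xi_1\otimes\dots\otimes\xi_j\otimes z^{\otimes(r-j)}$ is at most $k^{-j}D^2\otimes I$. Hence $\E Y_S^2\le k^{-j}\|DA\|_F^2\le k^{-j-1}$. Since $r\le k$,
\[
\E(\hat g-g)^2\le\frac r{k^3}+\frac1k\sum_{j\ge2}\frac{(r/k)^j}{j!}\le\frac{2r^2}{k^3}.
\]
The claim follows from $k\ge N/(2C_0r)$.
\end{proof}

The next lemma sums a Taylor series. Expanding around a point that depends on the coordinate means of $w$ and $x$ produces the threshold $s_*$.

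\begin{lemma}\label{lem:large}
If $s>s_*$ and $\kappa$ is bounded and holomorphic on $E_s$, then $\err_N(f_\kappa)\le C_sN^{-3/2}\sup_{E_s}|\kappa|$ for $N\ge1$.
\end{lemma}

\begin{proof}
Assume $\sup_{E_s}|\kappa|=1$. Fix $b'\in(1/2,b_s)$. Choose an integer $J$, depending only on $s$, such that $\delta=1/J$ satisfies
\[
\delta(1+b'^2)<b_s^2-b'^2,\qquad q:=\frac{\sqrt{\delta+1/4}}{b'}<1 .
\]
For $t_0\in[-1,1]$, the closed disc with center $t_0$ and radius $b'\sqrt{1+\delta-t_0^2}$ lies in $E_s$. Indeed, its support function in the direction $e^{i\vartheta}$ is
\[
t_0\cos\vartheta+b'\sqrt{1+\delta-t_0^2}\le\sqrt{(1+\delta)(\cos^2\vartheta+b'^2)}<\sqrt{\cos^2\vartheta+b_s^2},
\]
and the last expression is the support function of the ellipse.

Write $\bar x$ and $\bar w$ for the coordinate means, and $\one$ for the all-ones vector. Partition $B$ into the $J+1$ cells $\{x\in B:j\delta\le\bar x<(j+1)\delta\}$, $0\le j\le J$. The cell containing $x$ is determined by $J$ half-space bits. Fix $j$ and put
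\[
t_0=j\delta\bar w,\qquad\varrho=\sqrt{1+\delta-t_0^2},
\]
\[
u=\frac1\varrho\Big(\sqrt\delta\,\bar w,\ \frac{w-\bar w\one}{\sqrt d}\Big),\qquad
z=\frac1{qb'}\Big(\frac{\bar x-j\delta}{\sqrt\delta},\ \frac{x-\bar x\one}{\sqrt d}\Big).
\]
Here $u$ depends only on $w$, and $z$ is affine in $x$. We have $\|w-\bar w\one\|^2/d\le1-\bar w^2\le1-t_0^2$ and $\|x-\bar x\one\|^2/d\le\bar x(1-\bar x)\le1/4$. Thus $\|u\|\le1$, and $\|z\|\le1$ on the cell. Moreover,
\[
w\cdot x/d=t_0+q\,b'\varrho\,(u\cdot z).
\]
By Cauchy's estimate on the disc above, $\gamma_r=\re[\zeta\kappa^{(r)}(t_0)(b'\varrho)^r/r!]$ lies in $[-1,1]$. On the cell we therefore have
\[
f_\kappa(x)=\E\gamma_0+\sum_{r\ge1}q^r\,\E[\gamma_r(u\cdot z)^r].
\]
Given $N'>0$, apply Lem.~\ref{lem:poly} to the $r$-th term with $N'/(2r^2)$ bits. All but finitely many terms use the zero estimator, and at most $N'$ bits are used in total. The mean error is at most
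\[
C\sum_{r\ge1}q^rr^3(2r^2/N')^{3/2}\le C_sN'^{-3/2}.
\]
Do this for every cell, and let the table select the estimator of the cell containing $x$. The total number of bits is at most $J+(J+1)N'$. If $N\ge2J$, take $N'=N/(2J+2)$. If $N<2J$, use the zero estimator.
\end{proof}

\begin{lemma}\label{lem:smooth}
If $\kappa\in C^2[-1,1]$, then $\err_N(f_\kappa)\le C\|\kappa\|_{C^2}/N$ for $N\ge1$.
\end{lemma}

\begin{proof}
For $N<C_0$, use the zero estimator. Otherwise let $k=\lfloor N/C_0\rfloor$. Extend $\kappa$ to $\R$ by its tangent lines at $\pm1$. This preserves the bound on $\kappa'$ and its Lipschitz constant. Put $u=w/\sqrt d$, $z=x/\sqrt d$, and $g(z)=\re\E[\zeta\kappa(u\cdot z)]$, so that $g(z)=f_\kappa(x)$.

The matrix $\Sigma=\E uu^T$ has trace at most $1$, so its $i$-th largest eigenvalue is at most $1/i$. Apply Lem.~\ref{lem:vector} to its ordered eigenbasis, and estimate $g(z)$ by $g(\hat z)$. Taylor's theorem gives
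\[
|g(z+\xi)-g(z)|\le|\nabla g(z)\cdot\xi|+\tfrac12\|\kappa''\|_\infty\,\xi^T\Sigma\xi .
\]
We have $\E\,\xi^T\Sigma\xi\le k^{-1}\tr\Sigma\le1/k$. For a unit vector $v$,
\[
|Dv\cdot\nabla g(z)|\le\|\kappa'\|_\infty(v^TD\Sigma Dv)^{1/2}\le\|\kappa'\|_\infty k^{-1/2}.
\]
Hence $\E|\nabla g(z)\cdot\xi|\le k^{-1/2}\|D\nabla g(z)\|\le\|\kappa'\|_\infty/k$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
By Lem.~\ref{lem:net}, it suffices to find $N$ of the stated order with $\err_N(f)<\epsilon/4$. Part (i) follows from Lem.~\ref{lem:large}.

For (ii), choose $\rho>s_*$ with $\beta<1+\frac{\log s}{2\log\rho}$. Write $f=f_{\kappa_n}+f_{\kappa-\kappa_n}$. Apply Lem.~\ref{lem:large} on $E_\rho$ to the first term and Lem.~\ref{lem:smooth} to the second. By \eqref{eq:cheb},
\[
\err_{2N}(f)\le C_{s,\rho}C_Ks^{-n}\big(\rho^nN^{-3/2}+(n+1)^4N^{-1}\big).
\]
Take $n=\lfloor\log N/(2\log\rho)\rfloor$. Then $\rho^n\le\sqrt N$ and $s^{-n}\le sN^{-\log s/(2\log\rho)}$. Thus $\err_{2N}(f)\le C_{s,\beta}C_KN^{-\beta}$.

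For (iii), \eqref{eq:cheb} gives $n\le C_s\Lambda$ with $\|\kappa-\kappa_n\|_{C^2}\le1$. Then $|\kappa_n|\le2$ on $[-1,1]$, and Markov's inequality yields $\|\kappa\|_{C^2}\le C_s\Lambda^4$. Lem.~\ref{lem:smooth} now gives the first bound.

For the other two bounds, extend $\kappa$ as in Lem.~\ref{lem:smooth}. Applying Lem.~\ref{lem:scalar} to every coordinate of $x$ and evaluating \eqref{eq:fk} at the result uses $d(2j+5)$ bits. The mean error is at most $4\cdot2^{-j}\|\kappa'\|_\infty$. Alternatively, draw $m$ independent copies $(w_i,\zeta_i)$, apply Lem.~\ref{lem:scalar} to $t_i=w_i\cdot x/d$, and return $m^{-1}\sum_i\re[\zeta_i\kappa(\hat t_i)]$. This uses $m(2j+5)$ bits and has mean error at most $m^{-1/2}+4\cdot2^{-j}\|\kappa'\|_\infty$. Take $m=\lceil64\epsilon^{-2}\rceil$ and $j=\lceil C_s\log(2\Lambda/\epsilon)\rceil$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

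All three bounds come from one family of examples. The argument is of Cram\'er--Rao type: we test against a derivative of the density in a direction that the network cannot see.

\begin{lemma}\label{lem:lower}
Let $1\le r\le n$ be integers, $\delta\in(0,1)$ rational, and $0<\lambda\le\pi/4$. Put $m=\binom nr$ and $\omega=2n\lambda/(1-\delta)$. If $m\ge\max\{2k,\omega^2\}$, then
\[
R_k(s)\ge\tfrac1{20}\,\delta\omega\,e^{-b_s\omega}\,m^{-1/2}\sin^r\lambda\,\cos^{n-r}\lambda .
\]
\end{lemma}

\begin{proof}
\emph{The function.} Index the coordinates of $\R^m$ by the $r$-element subsets $S\subset\{1,\dots,n\}$. For $y\in\{\pm1\}^n$, let $\chi(y)=(\prod_{l\in S}y_l)_S$. Choose $d'$ such that $(1-\delta)d'/n$ and $\delta d'/m$ are positive integers, and let $d=2d'$.

For $y\in\R^n$ and $z\in\R^m$, form $a\in\R^{d'}$ by repeating each $y_l$ exactly $(1-\delta)d'/n$ times and each $z_S$ exactly $\delta d'/m$ times. Set $\iota(y,z)=(a,-a)\in\R^d$. For $u,y\in\{\pm1\}^n$ and $z\in[-1,1]^m$, put
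\[
x(y,z)=\tfrac12\big(\one+\iota(y,z)\big)\in B,\qquad w(u)=\iota(u,\chi(u))\in[-1,1]^d .
\]
Since $w(u)\cdot\one=0$, we have
\[
\omega\,w(u)\cdot x(y,z)/d=\lambda\,u\cdot y+\tau\,\chi(u)\cdot z,\qquad\tau=\frac{\omega\delta}{2m}.
\]
Take $M=1$ and $K(t)=e^{-b_s\omega}e^{i\omega t/d}$. Then $|K|\le1$ on $d\cdot E_s$. With $u$ uniform on $\{\pm1\}^n$, define
\[
f_0(x)=\re\big[i^{-r-1}\,\E_uK(w(u)\cdot x)\big].
\]
This is the integral of $K(w\cdot x)$ against a measure of total variation at most $1$, with conjugate atoms at the points $\pm w(u)$. Spread the atoms uniformly over small cubes in $[-1,1]^d$, symmetrically under $w\mapsto-w$. This shows that $f_0$ is a uniform limit of members of $\FF_d(s,1)$. It therefore suffices to bound the approximation error for $f_0$.\footnote{In \cite{LLWY}, $C_F$ is computed from the representing function $F$ of least $L^2$ norm. For an exponential kernel, $f$ is a Fourier transform of the compactly supported $F$, so $F$ is unique. The lower bounds hence hold under that convention too.}

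\emph{The measure.} Let $y$ be uniform on $\{\pm1\}^n$. Let $z$ be independent of $y$, with density $p(z)=\prod_S\cos^2(\pi z_S/2)$ on $[-1,1]^m$. Extended by zero, $p$ belongs to $C^1(\R^m)$. Let $\mu$ be the law of $x(y,z)$. The coordinates $\pi\tan(\pi z_S/2)$ of $\sigma(z)=-\nabla p(z)/p(z)$ are independent, centered, and of variance $\pi^2$.

\emph{The test function.} Let $\phi(x)=G(Ax)$ with $A\in\R^{k\times d}$. We may assume $\phi\in L^2(\mu)$. Let $P$ be the orthogonal projection of $\R^m$ onto the kernel of $z\mapsto A\iota(0,z)$. Then $\tr P\ge m-k\ge m/2$. Put
\[
v(y)=P\chi(y),\qquad\psi(y,z)=v(y)\cdot\sigma(z).
\]
Since $\E\chi(y)\chi(y)^T=I$, we have $\E\psi^2=\pi^2\tr P$.

For fixed $y$, the function $z\mapsto\phi(x(y,z))$ is constant on lines parallel to $v(y)$. The function $\psi p=-v(y)\cdot\nabla p$ integrates to zero on each such line. As $\phi\psi$ is integrable, Fubini's theorem gives $\E[\phi\psi]=0$.

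For $f_0$, integration by parts gives $\E[f_0\psi]=\E[v(y)\cdot\nabla_zf_0]$. To evaluate this, note that
\[
\gamma:=\E_ze^{i\tau\chi(u)\cdot z}=(\E\cos\tau z_S)^m\ge1-m\tau^2/2\ge7/8
\]
does not depend on $u$, and that
\[
\E_u\big[\chi(u)e^{i\lambda u\cdot y}\big]=i^r\sin^r\lambda\,\cos^{n-r}\lambda\ \chi(y).
\]
Hence $\E[f_0\psi]=e^{-b_s\omega}\tau\gamma\sin^r\lambda\cos^{n-r}\lambda\,\tr P$. By the Cauchy--Schwarz inequality,
\[
\|f_0-\phi\|_{L^2(\mu)}\ge\frac{\E[f_0\psi]}{\pi\sqrt{\tr P}}\ge\frac7{16\sqrt2\,\pi}\,\delta\omega\,e^{-b_s\omega}m^{-1/2}\sin^r\lambda\cos^{n-r}\lambda .
\]
The numerical constant exceeds $1/20$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
For (i), take $r=1$, $n=m=2k$, $\delta=1/2$ and $\lambda=1/(4m)$. Then $\omega=1$ and $\sin\lambda\cos^{m-1}\lambda\ge c/m$, so Lem.~\ref{lem:lower} gives the claim.

For (ii) and (iii), fix $\delta$, $\lambda$ and a rational $\theta\in(0,1/2]$. Let $n$ be the least positive integer for which $r=\theta n$ is an integer and $m=\binom nr\ge2k$. Stirling's formula gives $\log m=nH(\theta)+\OO(\log n)$, where $H(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$. As $k\to\infty$, it follows that $\log m\sim nH(\theta)\sim\log k$, and eventually $\omega^2\le m$. Lem.~\ref{lem:lower} yields
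\[
R_k(s)\ge k^{-1/2-\Gamma-o(1)},\qquad
\Gamma=\frac{2b_s\lambda/(1-\delta)-\theta\log\sin\lambda-(1-\theta)\log\cos\lambda}{H(\theta)} .
\]
By (i), finitely many values of $k$ can be absorbed into the constants.

If $s<s_*$, choose $\delta$ with $2b_s/(1-\delta)<1$ and put $\lambda=\theta$. As $\theta\to0$, the numerator of $\Gamma$ minus its denominator equals
\[
\Big(\frac{2b_s}{1-\delta}-1\Big)\theta+\OO(\theta^2).
\]
So $\Gamma<1$ for small $\theta$, which proves (ii). For (iii), take $\theta=1/2$ and $\lambda=\pi/4$. Then $\Gamma=\frac12+\frac{\pi b_s}{2(1-\delta)\log2}$, and we choose $\delta$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:analytic}}

\begin{proof}
Products are computed exactly by $4ab=(a+b)^2-(a-b)^2$, and identity neurons carry values between layers. It therefore suffices to give a computation with $\OO(1)$ stored values and $C_s\log\log(16/\epsilon)$ affine, product and sine operations.

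\emph{An integer polynomial.} Let $n=2^\nu$ be the least power of two with $2s^{1-n}/(s-1)\le\epsilon/2$ and $2^{-n}\le\epsilon/8$. Then $n\le C_s\log(16/\epsilon)$. The Chebyshev truncation $P(x)=\sum_{j<n}c_jx^j$ of $f$ has error at most $\epsilon/2$. By the three-term recurrence, the absolute values of the coefficients of $T_j$ sum to at most $3^j$. Hence $\sum_j|c_j|\le3^n$. Put
\[
Q=16^n,\qquad p_j=\lfloor Qc_j\rfloor Q^{n-1-j}\in\mathbb Z,\qquad p(X)=\sum_{j<n}p_jX^j .
\]
Let $x\in[-1,1]$ and let $X$ be an integer with $|X-Qx|\le2/3$. Then $|X|\le Q$, and
\begin{equation}\label{eq:int}
|Q^{-n}p(X)-P(x)|\le n(1+3^n)/Q\le2^{-n}.
\end{equation}
Also $\sum_{j,l<n}|p_j||X|^l\le Y:=Q^{2n+1}$.

\emph{Evaluation with one sine.} Let $Z=QY^2$ and define
\[
U(t)=\Big(\sum_{j<n}p_jZ^{j-1}\Big)\prod_{i=0}^{\nu-1}\Big(1+(t/Z)^{2^i}\Big)=\sum_{j,l<n}p_jt^lZ^{j-l-1},\qquad
\Phi(t)=\frac{Z}{2\pi Q^n}\sin\big(2\pi U(t)\big).
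\]
The first factor of $U$ is a single weight, so $\Phi$ takes $\OO(\log n)$ operations. At $t=X$, the terms with $j>l$ are integers, and those with $j=l$ sum to $p(X)/Z$. Thus $U(X)$ differs by an integer from a number $y$ with $|y|\le Y/Z$ and $|Zy-p(X)|\le Y/Z$. Using $|\sin a-a|\le a^2/2$, we get
\[
|\Phi(X)-Q^{-n}p(X)|\le Y/Z+\pi Y^2/Z\le5/Q\le2^{-n}.
\]
With \eqref{eq:int}, this gives $|\Phi(X)-P(x)|\le2\cdot2^{-n}$. Moreover, $|\Phi|\le Z$ on $\R$. Since $\log Z=\OO(n^2)$, we also have $|\Phi'|\le2^{Cn^3}$ on $[-2Q,2Q]$.

\emph{Rounding.} Let $S(t)=t-\sin(2\pi t)/(2\pi)$ and $h(u)=3u^2-2u^3$. With $\alpha=2\pi/\sqrt6\in(2,2.7)$, every integer $j$ satisfies $\alpha|S(t)-j|\le(\alpha|t-j|)^3$. The map $h$ preserves $[0,1]$, and there $h(1-u)=1-h(u)$ and $3h(u)\le(3u)^2$. For $\theta\in\{0,1\}$, put
\[
t_\theta=\frac{Qx-\theta}2,\qquad\tilde X_\theta=\theta+2S^{\circ L}(t_\theta),\qquad\eta_\theta=h^{\circ L}(\cos^2\pi t_\theta),
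\]
where $\circ L$ denotes $L$-fold iteration. Since $t_0-t_1=1/2$, the weights $\eta_\theta\ge0$ sum to $1$. Our network is
\[
\phi(x)=\eta_0\Phi(\tilde X_0)+\eta_1\Phi(\tilde X_1).
\]

If $t_\theta$ is within $1/3$ of an integer $j$, then $X=\theta+2j$ satisfies $|X-Qx|\le2/3$ and $|\tilde X_\theta-X|\le0.9^{3^L}$. Otherwise $\cos^2\pi t_\theta<1/4$, so $\eta_\theta\le(3/4)^{2^L}$. The second case occurs for at most one $\theta$. Choose $L=\OO(\log n)$ such that
\[
2^{Cn^3}\,0.9^{3^L}\le2^{-n},\qquad(Z+3^n)(3/4)^{2^L}\le2^{-n}.
\]
In the first case $|\Phi(\tilde X_\theta)-P(x)|\le3\cdot2^{-n}$. In the second case $\eta_\theta|\Phi(\tilde X_\theta)-P(x)|\le2^{-n}$. Therefore $|\phi-P|\le4\cdot2^{-n}\le\epsilon/2$ on $[-1,1]$, and $|\phi-f|\le\epsilon$. The computation uses $\OO(1)$ stored values and $\OO(\log n)$ operations, as required.
\end{proof}

\end{document}
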